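# Exact Inference for Integer Latent-Variable Models by Recentered Truncation

Claude

*Autonomous unpublished manuscript*

## Abstract

A branching process with immigration, observed through binomial counts, is a hidden Markov model with infinitely many states. Winner, Sujono & Sheldon (2017) proved that its likelihood, and the first $q$ moments or entries of a filtered marginal, can be computed in time $O(K(q+Y)^2\log(q+Y))$, where $K$ is the number of observations and $Y$ is their sum. The theorem assumes exact unit-cost arithmetic, and offspring and immigration generating functions given by constant-size elementary formulas that are nonsingular at the points used. We give a simpler proof in the same setting. We show that the ordinary forward algorithm, truncated to the states $0,\ldots,q+Y$, becomes exact when each transition row is truncated by a Taylor expansion about a suitable point instead of about zero. Correctness follows from the binomial theorem and a degree count.

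## 1. Introduction

The forward algorithm solves inference in a hidden Markov model (HMM) by repeated matrix-vector products (Rabiner, 1989). When the hidden state is an unbounded count, the matrices are infinite. The usual remedy in population ecology is to discard all states above a threshold (Royle, 2004; Dail & Madsen, 2011), which gives an approximate answer.

Winner & Sheldon (2016) obtained exact answers for Poisson models by representing messages as probability generating functions (PGFs). Winner et al. (2017, Theorem 2) extended this to general offspring and immigration distributions whose PGFs are built from elementary operations. Their proof expresses conditioning on an observation as a high-order derivative of a PGF. It then evaluates the resulting $K$ nested derivatives with a calculus of generalized dual numbers.

Sheldon et al. (2018) streamlined this calculus, and Zaiser et al. (2023) extended the method to probabilistic programs using Taylor polynomials. These are the simplest treatments we know. Each needs an identity that turns conditioning into differentiation, together with rules for differentiating and composing truncated expansions of the messages.

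This paper proves the theorem without those ingredients. Discarding the states above $D$ amounts to replacing the PGF of each transition row by its degree-$D$ Taylor polynomial about zero. We move the center of that expansion and change nothing else. With the right centers and $D=q+Y$, the queries are answered exactly. The reason is that a transition row is only ever summed against an exponential times a polynomial of degree at most $D$, and such a sum depends on just $D+1$ Taylor coefficients.

The original theorem is phrased for a procedure called GDUAL-FORWARD. We replace that procedure and keep its inputs, outputs, time bounds and setting: exact arithmetic, and constant-size PGF formulas that are nonsingular where evaluated. Beyond elementary calculus, the only result used without proof is that the FFT multiplies two polynomials of degree at most $D$ in $O(D\log D)$ operations (Cooley & Tukey, 1965).

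## 2. Model and Problem Statement

The model is that of Winner et al. (2017). Let $N_0=0$ and, for $k=1,\ldots,K$,

$$N_k=\sum_{i=1}^{N_{k-1}}X_{k,i}+M_k,\qquad Y_k\mid N_k\sim\mathrm{Binomial}(N_k,\rho_k).$$

The offspring counts $X_{k,i}$ and immigration counts $M_k$ are independent nonnegative integer variables with PGFs $F_k$ and $G_k$, respectively. The observations are conditionally independent given the hidden process, and $\rho_k\in[0,1]$.

Write $P_k(n,m)=\Pr(N_k=m\mid N_{k-1}=n)$. By independence,

$$\sum_{m\ge0}P_k(n,m)\,x^m=F_k(x)^n\,G_k(x). \tag{1}$$

**Problem Statement** Fix observations $y_{1:K}$ and let $Y=\sum_k y_k$. Define

$$\alpha_k(n)=\Pr(N_k=n,\ Y_{1:k}=y_{1:k}),\qquad A_k(s)=\sum_{n\ge0}\alpha_k(n)s^n.$$

Given $s$ and $q\ge0$, the task is to compute $A_K^{(r)}(s)$ for $0\le r\le q$. The likelihood and moments come from $s=1$, and the entries of the filtered marginal from $s=0$.

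Throughout, each $F_k$ and $G_k$ is given by a program of $O(1)$ primitive operations

$$a+cb,\quad ab,\quad a/b,\quad a^c,\quad \ln a,\quad \exp a,\quad \sin a,\quad \cos a,$$

where $c$ is a constant. Scalar operations are exact and take unit time. In time bounds, $Y$ and $q+Y$ are read as at least 2. A program is *nonsingular* at a point if, run there, it never divides by zero and takes logarithms and non-integer powers only of positive numbers.

**Connections to Other Methods** Computing within a finite-dimensional space of functions preserved by a Markov kernel is the idea behind polynomial processes (Cuchiero et al., 2012). Filipović et al. (2020) study finite-state processes that match the moments of such processes. Finite expansions of messages also underlie filtering and smoothing by duality (Papaspiliopoulos & Ruggiero, 2014; Kon Kam King et al., 2020). Our argument applies these ideas to exponentials times polynomials.

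Our centers are the points at which GDUAL-FORWARD evaluates its PGFs, and our running time comes from the same source as its does, namely $O(q+Y)$ FFT products per step. The contribution is the exact truncation of Proposition 1 and the proof it affords.

## 3. Methods

**Forward Algorithm** Let $\ell_k(m)=\Pr(Y_k=y_k\mid N_k=m)$. The message $\alpha_0$ is the point mass at $0$, and the Markov property gives

$$\alpha_k(m)=\ell_k(m)\sum_{n}\alpha_{k-1}(n)P_k(n,m). \tag{2}$$

For functions on $\{0,1,2,\ldots\}$, we write $gh$ for the pointwise product, $\alpha\cdot h=\sum_n\alpha(n)h(n)$, and $(Ph)(n)=\sum_mP(n,m)h(m)$. The symbol $[t^j]$ extracts the coefficient of $t^j$.

### 3.1. Forward Algorithm with Recentered Truncation

Set $D=q+Y$, and define points backward in time by

$$s_K=s,\qquad u_k=(1-\rho_k)s_k,\qquad s_{k-1}=F_k(u_k). \tag{3}$$

Call $s$ *admissible* if the programs for $F_k$ and $G_k$ are nonsingular at $u_k$ for every $k$. For real $s\notin[0,1]$, we also require that $s$ lie strictly inside the interval of convergence of $A_K$, and $u_k$ strictly inside those of $F_k$ and $G_k$.

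These conditions are implicit in the original theorem, which differentiates the same functions at the same points (see also Remark 1). For the usual Bernoulli, Poisson, geometric and negative binomial PGFs, every $s\in[0,1]$ is admissible.

Fix an admissible $s$. The series (1) at $u_k$, and $A_K$ at $s$, may be differentiated term by term. Indeed, each point either lies strictly inside the interval of convergence or equals $1$. At $1$ we use left derivatives and monotone convergence.

**Definition 1 (Recentered truncation).** *Define $\tilde P_k(n,m)$ by*

$$\sum_{m\ge 0}\tilde P_k(n,m)\,x^m=\text{the degree-}D\text{ Taylor polynomial of }F_k(x)^nG_k(x)\text{ about }x=u_k. \tag{4}$$

*Let $\tilde\alpha_0=\alpha_0$, and define $\tilde\alpha_k$ by recurrence (2) with $\tilde P_k$ in place of $P_k$.*

The entries of $\tilde P_k$ may be negative. They vanish for $m>D$, so every $\tilde\alpha_k$ is supported on $\{0,\ldots,D\}$.

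### 3.2. Evaluating $A_K$ via Test Functions

We show that $\alpha_k$ and $\tilde\alpha_k$ have the same sum against every function needed for the queries.

#### 3.2.1. Test Functions

**Definition 2 (Test functions).** *Let $V(u,d)$ be the linear span of the functions*

$$\phi_{u,j}(n)=[t^j](u+t)^n=\binom nj u^{n-j},\qquad 0\le j\le d,$$

*where $0^0=1$ and $\phi_{u,j}(n)=0$ for $n<j$.*

For $u\ne0$, the space $V(u,d)$ consists of the functions $u^np(n)$ with $p$ a polynomial of degree at most $d$. For $u=0$, it consists of the functions that vanish for $n>d$. From these descriptions,

$$g\in V(u,d),\quad h\in V(v,d')\quad\Longrightarrow\quad gh\in V(uv,\,d+d'). \tag{5}$$

The binomial evidence is itself a test function:

$$\ell_k=\rho_k^{y_k}\,\phi_{1-\rho_k,\,y_k}\in V(1-\rho_k,\,y_k). \tag{6}$$

#### 3.2.2. Operations on Test Functions

**Lemma 1 (Transition).** *If $g\in V(u_k,d)$ and $d\le D$, then $P_kg=\tilde P_kg\in V(s_{k-1},d)$.*

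*Proof.* By linearity, take $g=\phi_{u_k,j}$ with $j\le d$. Summing a row against $g$ extracts the $j$th Taylor coefficient at $u_k$ of that row's generating function. Since $j\le D$, Equations (1) and (4) give

$$(P_kg)(n)=[t^j]\,F_k(u_k+t)^nG_k(u_k+t)=(\tilde P_kg)(n).$$

Write $F_k(u_k+t)=s_{k-1}+tf(t)$. By the binomial theorem, the middle expression equals

$$\sum_{i=0}^{j}\phi_{s_{k-1},i}(n)\;[t^{j-i}]\,f(t)^iG_k(u_k+t).$$

The extracted coefficients do not depend on $n$, so this function lies in $V(s_{k-1},d)$. □

**Proposition 1 (Exact truncation).** *Let $0\le k\le K$ and $d_k=q+y_{k+1}+\cdots+y_K$. Suppose $h\in V(s_k,d_k)$ is nonnegative or satisfies $\alpha_k\cdot|h|<\infty$. Then $\alpha_k\cdot h=\tilde\alpha_k\cdot h$.*

*Proof.* We induct on $k$, starting from $\alpha_0=\tilde\alpha_0$. For $k\ge1$, put $g=\ell_kh$. By (5) and (6), $g\in V(u_k,d_{k-1})$. Since $d_{k-1}\le D$, Lemma 1 gives $P_kg=\tilde P_kg\in V(s_{k-1},d_{k-1})$. Hence

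$$\alpha_k\cdot h=\alpha_{k-1}\cdot P_kg=\tilde\alpha_{k-1}\cdot P_kg=\tilde\alpha_{k-1}\cdot\tilde P_kg=\tilde\alpha_k\cdot h.$$

The first equality is (2) with the two sums exchanged, which either hypothesis on $h$ permits. The second is the induction hypothesis, which applies because $P_kg\ge0$ when $h\ge0$, and $\alpha_{k-1}\cdot|P_kg|\le\alpha_k\cdot|h|$. The last is the definition of $\tilde\alpha_k$. □

#### 3.2.3. The RECENTERED-FORWARD Algorithm

It remains to compute $\tilde\alpha_K$ and count operations. The next lemma is standard (Griewank & Walther, 2008), and we include its proof for completeness.

**Lemma 2 (Taylor coefficients).** *Let $H$ be given by a program of $O(1)$ primitive operations that is nonsingular at $u$. Then $H(u+t)\bmod t^{D+1}$ can be computed in time $O(D^2)$.*

*Proof.* Run the program on $u+t$, modulo $t^{D+1}$. Sums and products take time $O(D^2)$. For any other operation, the constant term $w_0$ of the result $w$ is one scalar evaluation. The results of $a/b$, $a^c$, $\ln a$ and $\exp a$ satisfy, respectively,

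$$bw=a,\qquad aw'=c\,a'w,\qquad aw'=a',\qquad w'=a'w.$$

Sine and cosine are computed together from $(\sin a)'=a'\cos a$ and $(\cos a)'=-a'\sin a$.

Compare coefficients of $t^j$ in $bw=a$, and of $t^{j-1}$ in the other identities. This gives $w_j$ from earlier coefficients in $O(j)$ operations. The only divisor is $b_0$, $ja_0$ or $j$, according to the operation. By nonsingularity it is nonzero, except possibly for a nonnegative integer power with $a_0=0$. In that case, either $a=0$ and the result is immediate, or we first factor the lowest power of $t$ out of $a$. □

**Algorithm 1** RECENTERED-FORWARD$(s,q)$

1. Set $D=q+Y$ and $\tilde\alpha_0=(1,0,\ldots,0)$, and compute the $u_k$ from (3). Perform Lines 2–5 for $k=1,\ldots,K$.
2. Compute $F_k(u_k+t)$ and $T_0(t)=G_k(u_k+t)$ modulo $t^{D+1}$.
3. For $n=1,\ldots,D$, set $T_n(t)=T_{n-1}(t)\,F_k(u_k+t)\bmod t^{D+1}$.
4. Set $W(t)=\sum_{n=0}^D\tilde\alpha_{k-1}(n)\,T_n(t)$.
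5. For $m=0,\ldots,D$, set $\tilde\alpha_k(m)=\ell_k(m)\,[x^m]\,W(x-u_k)$.
6. Return $\tilde\alpha_K$.

**Theorem 1** (Winner et al., 2017, Theorem 2)**.** *Assume the model and computational setting of Section 2.*

*(a) For admissible $s$, the values $A_K(s),A_K'(s),\ldots,A_K^{(q)}(s)$ can be computed in time $O(K(q+Y)^2\log(q+Y))$.*

*(b) If $1$ is admissible, the likelihood can be computed in time $O(KY^2\log Y)$.*

*(c) If $1$ is admissible and the likelihood is positive, the first $q$ moments of $p(n_K\mid y_{1:K})$ can be computed within the bound in (a). So can its first $q$ entries, if $0$ is also admissible.*

*The filtered marginal at an earlier time $k$ is covered by applying these statements to $y_{1:k}$.*

*Proof.* The polynomial $T_n(x-u_k)$ is the right side of (4), so Algorithm 1 computes the messages of Definition 1.

Line 2 takes time $O(D^2)$ by Lemma 2. Line 3 consists of $D$ FFT products and takes time $O(D^2\log D)$. Lines 4 and 5 take time $O(D^2)$, using Pascal's triangle and tables of powers to evaluate $\ell_k$ and expand each $(x-u_k)^j$. The total is $O(KD^2\log D)$.

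Now apply Proposition 1 with $k=K$ and $h=\phi_{s,r}$, where $r\le q$. This $h$ is nonnegative if $s\in[0,1]$, and otherwise $\alpha_K\cdot|h|<\infty$ by admissibility. We obtain

$$A_K^{(r)}(s)=r!\,(\alpha_K\cdot\phi_{s,r})=r!\sum_{n=r}^D\tilde\alpha_K(n)\binom nr s^{n-r}.$$

These sums take time $O(D^2)$ altogether, which proves (a). Part (b) is the case $s=1$, $q=0$.

For (c), taking $s=1$ and $h(n)=n^r$ gives $\sum_n n^r\alpha_K(n)=\sum_{n\le D}n^r\tilde\alpha_K(n)$ for $r\le q$. A run with $s=0$ gives $\alpha_K(r)=\tilde\alpha_K(r)$ for $r\le q$. Dividing by the likelihood yields the moments and the entries. □

**Remark 1.** Step $k$ uses Lemma 1 only with $d=d_{k-1}$. The expansion (4) may therefore stop at degree $d_{k-1}$, and no higher derivatives of $F_k$ or $G_k$ need exist. The algorithm then uses exactly the derivatives of $F_k$ and $G_k$ that GDUAL-FORWARD uses. By Proposition 1, it also recovers the output of every recursive call of that procedure, namely $A_k^{(r)}(s_k)$ for $r\le d_k$.

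## 4. Example and Discussion

Nothing in this section is needed for Theorem 1.

**A Worked Example.** Take the $N$-mixture model with $N_1=N_2\sim\mathrm{Poisson}(8)$, $\rho_1=\rho_2=\tfrac12$ and $y_1=y_2=1$. For the likelihood, $s=1$, $D=2$ and $u_1=\tfrac14$. The quadratic Taylor polynomial of $e^{8(x-1)}$ about $\tfrac14$ is

$$e^{-6}(1-8x+32x^2).$$

The matrix $\tilde P_2$ is the identity on $\{0,1,2\}$, and $\ell_1(n)\ell_2(n)=n^24^{-n}$. The algorithm therefore gives $e^{-6}(-\tfrac84+\tfrac{32}4)=6e^{-6}$. This agrees with the infinite sum

$$\sum_{n\ge0}e^{-8}\frac{8^n}{n!}\,n^24^{-n}=6e^{-6}.$$

Ordinary truncation to the same three states gives $10e^{-8}$, less than a quarter of the true value.

**Smoothed Moments.** Winner et al. (2017) left smoothing for later work. Smoothed moments follow from the same argument. Suppose $s=1$ is admissible and the likelihood is positive.

The backward messages are $\beta_K=1$ and $\beta_{k-1}=P_k(\ell_k\beta_k)$. By (5), (6) and Lemma 1, downward induction gives $\beta_k\in V(s_k,d_k-q)$ and $\beta_{k-1}=\tilde P_k(\ell_k\beta_k)$. Lines 4 and 5 express $\tilde P_k$ on $\{0,\ldots,D\}$ as a product of two explicit square matrices, so each backward step on these states costs a further $O(D^2)$. Proposition 1 with $h(n)=n^r\beta_k(n)$ now gives

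$$p(y_{1:K})\;\mathbb E[N_k^r\mid y_{1:K}]=\sum_{n=0}^Dn^r\,\tilde\alpha_k(n)\,\beta_k(n),\qquad r\le q.$$

Thus the first $q$ smoothed moments at all $K$ times take total time $O(K(q+Y)^2\log(q+Y))$.

**Scope.** Like the original theorem, these bounds count exact operations. Signed weights can cause cancellation in floating point, and we make no claim about numerical stability or practical speed.
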